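# Randomized SVD with Ritz Values as Dynamic Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dashSVD algorithm of Feng, Yu, Xie and Tang shifts each power iteration by half of its current estimate of $\sigma_l^2$, where $l$ is the block size. Halving keeps the wanted singular subspace dominant. We ask what happens when the shift is the smallest Ritz value itself. The shifted matrix may then favor the wrong end of the spectrum. Nevertheless, every singular vector with $\sigma_i>\sigma_l$ converges. At every step its error obeys the bound for the optimal fixed shift $(\sigma_l^2+\sigma_n^2)/2$, up to a polynomial prefactor, although no spectral information is supplied. More generally, shifting by the $j$-th Ritz value computes the $j-1$ leading and the $l-j$ trailing singular vectors. We find the exact rate, and prove that it is almost surely strictly better than that of every fixed shift with the same target. We also show that arbitrary adaptive shifts are safe up to, but not including, the midpoint of the $k$-th and $l$-th Ritz values.

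## 1 Introduction

The randomized SVD computes $k$ leading singular triplets of $A$ by applying power iteration to a random block of $l>k$ vectors [8]. Feng, Yu, Xie and Tang [6] accelerate it by iterating with $A^TA-\alpha I$, where $\alpha$ is updated from the current block. They impose the cap $\alpha\le\sigma_l^2/2$ by halving a lower estimate of $\sigma_l^2$. Under the cap, the leading $l$ eigenvalues remain the largest in modulus [6, Proposition 2], and their error bound [6, Theorem 1] depends on this.

In this work, we ask whether the halving is necessary. A fixed shift near $\sigma_l^2$ can drive the block to the trailing singular vectors. A shift read from the block, however, falls as soon as such vectors begin to grow. We prove that this feedback suffices for convergence and also tunes the shift. Our results are as follows.

- Any adaptive shift below the smallest Ritz value is safe, and exceeding the optimal fixed shift costs nothing in the error bound. Linear convergence persists up to a sharp threshold, the midpoint of the $k$-th and $l$-th Ritz values (Theorem 1).
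- With the smallest Ritz value as the shift, the error satisfies a non-asymptotic bound at the rate of the optimal fixed shift (Theorem 2). The speedup over all capped shift sequences can be arbitrarily large.
- Any Ritz value can serve as the shift. Its index decides how many singular vectors are computed at each end of the spectrum. The exact rate is almost surely strictly better than that of the optimal fixed shift (Theorem 3).

Section 2 gives the preliminaries and Section 3 the main results. Section 4 examines their cost, sharpness and limitations, and Section 5 concludes. The longer proofs are in the Appendices. Exact arithmetic is assumed throughout.

### 1.1 Related Work

The optimal fixed shift for subspace iteration is classical [9, §2.4]. It requires both ends of the unwanted spectrum. Chebyshev filtering [12], momentum [3] and block Krylov iteration [10] depend more favorably on small gaps than the iteration studied here. They use polynomials of higher degree or earlier iterates. Our question concerns a single shift determined by the current subspace.

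Two special cases of the Ritz-shifted iteration are known. For $l=1$ it generates the normalized gradients of steepest descent. Akaike [2] proved that they approach a two-cycle, so that no eigenvector is obtained; see also Faber, Liesen and Tichý [5]. The link between relaxed steepest descent [11] and the shifted power method is also used in [4].

If the block spans a single-vector Krylov space, the iteration is the implicitly restarted Lanczos method with one exact shift. Its global convergence was proved by Sorensen [13] and Aishima [1]. In that case the wanted Ritz vectors are retained, so their Ritz values are monotone. Both properties fail for a Gaussian block. We know of no earlier convergence theorem for this iteration with general blocks.

## 2 Preliminary

### 2.1 Shifted Power Iteration

Let $A=U\Sigma V^T\in\mathbb R^{m\times n}$ have rank $n$. For a rank-deficient matrix, work in the row space and let $n$ be the rank. Let $k<l<n$. The matrix $M=A^TA$ has eigenvalues $\lambda_i=\sigma_i^2$ in descending order and eigenvectors $v_i$. For a standard Gaussian $\Omega\in\mathbb R^{m\times l}$, the shifted power iteration is

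$$Q_0=\mathrm{orth}(A^T\Omega),\qquad Q_{t+1}=\mathrm{orth}(MQ_t-\alpha_tQ_t).$$

Here orth returns $l$ orthonormal columns whose span contains its argument. The Ritz values $\theta_1^{(t)}\ge\dots\ge\theta_l^{(t)}$ are the eigenvalues of $Q_t^TMQ_t$. By Cauchy interlacing,

$$\lambda_{n-l+j}\le\theta_j^{(t)}\le\lambda_j. \tag{1}$$

After $p$ steps, the per vector error (PVE) [10] of the computed right singular vectors is

$$\epsilon_{\rm PVE}=\max_{i\le k}\frac{\lambda_i-\theta_i^{(p)}}{\sigma_{k+1}^2}.$$

For $\lambda_i>\lambda_l$, put

$$c=\frac{\lambda_l+\lambda_n}2,\qquad h=\frac{\lambda_l-\lambda_n}2,\qquad q_i=\frac h{|\lambda_i-c|}.$$

The shift $c$ is optimal for damping $[c-h,c+h]$ against $\lambda_i$, because every $\alpha$ satisfies

$$\max_{\lambda=c\pm h}\frac{|\lambda-\alpha|}{|\lambda_i-\alpha|}\ge\frac{h+|\alpha-c|}{|\lambda_i-c|+|\alpha-c|}\ge q_i. \tag{2}$$

### 2.2 Basic Error Bounds

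Let $G=U^T\Omega$, let $G_1$ be its first $l$ rows, and put $E=GG_1^{-1}$. The first $l$ rows of $E$ form the identity. With $\phi_t(\lambda)=\prod_{u<t}(\lambda-\alpha_u)$, the range of $Q_t$ contains

$$y_i^{(t)}=\sum_{r=1}^n\sigma_r\phi_t(\lambda_r)E_{ri}\,v_r,\qquad 1\le i\le l. \tag{3}$$

The random start enters our explicit bounds only through

$$K=\frac{\|E\|_F}{\min_{r\ge l}|E_{rl}|}\ \ge\ \|E\|_F\ \ge\ 1 .$$

The shifts may therefore depend on $\Omega$ in any way.

**Lemma 1.** *For $0<\delta<1$, we have $K\le2n^4/\delta^2$ with probability at least $1-\delta$.*

*Proof.* The number $1/\|G_1^{-1}(:,i)\|$ is the distance of row $i$ of $G_1$ from the span of its other rows. It is distributed as $|N(0,1)|$, so $E_{ri}$ is standard Cauchy for $r>l$. By a union bound, all $|E_{ri}|\le2nl/\delta$, and all $|E_{rl}|\ge\delta/n$ for $r\ge l$, except with probability at most $\delta/\pi+2\delta/\pi<\delta$. ∎

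The next lemma is a standard structural bound; compare [7].

**Lemma 2.** *Let $i\le l$ and suppose all shifts are less than $\lambda_i$. Define*

$$e_i^{(p)}=K\max_{r\ge l}\frac{\sigma_r|\phi_p(\lambda_r)|}{\sigma_i\phi_p(\lambda_i)}.$$

*Then $\tan\angle(v_i,Q_p)\le e_i^{(p)}$ and $0\le\lambda_i-\theta_i^{(p)}\le(\lambda_i-\lambda_n)(e_i^{(p)})^2$.*

*Proof.* Combine $y_1^{(p)},\dots,y_i^{(p)}$ with a coefficient vector $\xi$. The part along $v_1,\dots,v_i$ has norm at least $\sigma_i\phi_p(\lambda_i)\|\xi\|$. The rest lies along $v_{l+1},\dots,v_n$ and is at most $e_i^{(p)}$ times as long. The vector $y_i^{(p)}$ gives the first claim, and the Courant–Fischer theorem gives the second. ∎

## 3 Randomized SVD with Ritz Shifts

We first find a range of safe shifts. We then analyze the smallest Ritz value as the shift, and finally the other Ritz values.

### 3.1 The Range of Safe Shifts

The vector $y_l^{(t)}$ is orthogonal to $v_1,\dots,v_{l-1}$. The algorithm does not know this vector, but its Rayleigh quotient $\rho_t$ has a computable lower bound:

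$$\theta_l^{(t)}\le\rho_t\le\lambda_l. \tag{4}$$

After scaling, $y_l^{(t)}$ is the gradient in a gradient descent on a convex quadratic, and the shift $\rho_t$ is the exact line search. So the shift $\theta_l^{(t)}$ never steps past the minimum along the line. The following theorem makes this precise.

**Theorem 1.** *Suppose $\sigma_k>\sigma_l$ and $0\le\omega<1/2$. Let the shifts be chosen in any way subject to*

$$\alpha_t\le\max\{c,\ (1-\omega)\theta_l^{(t)}+\omega\theta_k^{(t)}\}.$$

*Then for all $i\le k$ and $p\ge0$,*

$$e_i^{(p)}\le K^2\sqrt{\frac{\lambda_i-\lambda_n}{\lambda_i-\lambda_l}}\ \prod_{t<p}\max\Big\{q_i,\ 1-(1-2\omega)\frac{\lambda_i-\lambda_l}{\lambda_i-\alpha_t}\Big\}. \tag{5}$$

*Proof.* Put $z=\lambda_i$. By (1), every shift is less than $z$. Let $\eta_t=1/(z-\alpha_t)$ and

$$\psi_t(\eta)=\sum_{r\ge l}\frac{\sigma_r^2E_{rl}^2\phi_t(\lambda_r)^2}{\phi_t(z)^2}\cdot\frac{(1-\eta(z-\lambda_r))^2}{z-\lambda_r},\qquad f_t=\psi_t(0).$$

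Then $f_{t+1}=\psi_t(\eta_t)$. Bounding each term gives

$$\psi_t(\eta)\le(1-\eta(z-\lambda_l))^2f_t\qquad\text{for }0\le\eta\le\frac1{z-c}. \tag{6}$$

We claim that $f_{t+1}$ is at most $f_t$ times the square of the $t$-th factor in (5). This is trivial if $f_t=0$, and it follows from (6) if $\alpha_t\le c$.

Otherwise, $\psi_t$ is a convex quadratic with minimizer $\eta_*=1/(z-\rho_t)$. By (1) and (4), $z-\alpha_t\ge(1-\omega)(z-\rho_t)$, which means $\eta_*\ge(1-\omega)\eta_t$. Put

$$\eta'=\min\{(1-2\omega)\eta_t,\ 1/(z-c)\}.$$

Then $\eta'\le\eta_t$ and $(\eta'+\eta_t)/2\le\eta_*$, so $\psi_t(\eta_t)\le\psi_t(\eta')$. Applying (6) at $\eta'$ proves the claim.

Finally, $f_0\le\sigma_l^2\|E\|_F^2/(z-\lambda_l)$, and for every $r\ge l$,

$$f_p\ge\frac{\sigma_r^2E_{rl}^2\phi_p(\lambda_r)^2}{\phi_p(z)^2(z-\lambda_n)}.$$

Together with $\sigma_l\le\sigma_i$, these inequalities give (5). ∎

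*Remark 1.* All nonnegative shift sequences allowed by Theorem 1 converge linearly. They include the capped ones, since $\sigma_l^2/2\le c$. For $\omega=0$, the factor in (5) is $(\lambda_l-\bar\alpha_t)/(\lambda_i-\bar\alpha_t)$ with $\bar\alpha_t=\min\{\alpha_t,c\}$. A shift between $c$ and $\theta_l^{(t)}$ thus contributes the optimal factor $q_i$.

### 3.2 Shifting by the Smallest Ritz Value

Algorithm 1 replaces the shift rule of [6, Alg. 4] with a Ritz value. For the truncated SVD one takes $j=l$.

> **Algorithm 1.** Randomized SVD with Ritz shifts
>
> **Input:** $A\in\mathbb R^{m\times n}$ with $m\ge n$, block size $l$, index $j\le l$, power parameter $p$
>
> 1. $\Omega=\mathrm{randn}(m,l)$, $Q=\mathrm{orth}(A^T\Omega)$
> 2. **for** $t=0,\dots,p-1$ **do**
> 3. $\quad C=A^T(AQ)$
> 4. $\quad\alpha=$ the $j$-th largest eigenvalue of $Q^TC$
> 5. $\quad Q=\mathrm{orth}(C-\alpha Q)$
> 6. **end for**
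> 7. $[\hat U,\hat S,\hat V]=\mathrm{svd}(AQ,\text{'econ'})$, $\hat V=Q\hat V$
> 8. **return** the first $j-1$ and the last $l-j$ triplets

Theorem 1 does not yet give the optimal rate for this algorithm, because $\theta_l^{(t)}$ can lie far below $c$. The next theorem shows that other steps compensate for these slow ones.

**Theorem 2.** *Suppose $\sigma_i>\sigma_l>\sigma_n$ and $\alpha_t=\theta_l^{(t)}$. If $K<\infty$, the block never loses rank, and for all $p\ge0$,*

$$\tan\angle(v_i,Q_p)\le e_i^{(p)}\le\frac{8K^5}{1-q_i}\,q_i^{\,p},\qquad q_i=\frac{\sigma_l^2-\sigma_n^2}{2\sigma_i^2-\sigma_l^2-\sigma_n^2}.$$

The proof is in Appendix A. No separation between neighboring singular values is required. We have not optimized the prefactor, which enters the iteration count only through its logarithm.

**Corollary 1.** *Suppose $\sigma_k>\sigma_l>\sigma_n$ and $0<\epsilon,\delta<1$. With probability at least $1-\delta$, Algorithm 1 with $j=l$ has $\epsilon_{\rm PVE}\le\epsilon$ for all $p\ge p_0$, where*

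$$p_0=1+O\!\left(\frac{1}{\log(1/q_k)}\,\log\frac{n}{\delta\epsilon(1-q_k)}\right).$$

*Proof.* For $i\le k$ we have $q_i\le q_k$ and $\lambda_i-\lambda_n\le2h/q_i\le\sigma_{k+1}^2/q_i$. Lemma 2 and Theorem 2 give $\epsilon_{\rm PVE}\le64K^{10}q_k^{2p-1}/(1-q_k)^2$ for $p\ge1$. Now apply Lemma 1. ∎

### 3.3 Shifting by an Arbitrary Ritz Value

For an interior Ritz value, the comparison (4) is lost and the descent argument no longer applies. Convergence still holds, because the Ritz vector belonging to the shift is orthogonal to the next subspace. The proof, in Appendix B, tracks the directions removed in this way.

**Theorem 3.** *Let $1\le j\le l$, $j'=n-l+j$ and $\alpha_t=\theta_j^{(t)}$. Suppose*

$$\lambda_{j-1}>\lambda_j>\lambda_{j'}>\lambda_{j'+1},$$

*where $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Let $c$ and $h$ now be the center and half-width of $[\lambda_{j'},\lambda_j]$. Almost surely there is a number $a$ with $0<|a|<h$ such that*

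$$\alpha_{2t}\to c+a,\qquad\alpha_{2t+1}\to c-a,$$

*and, for every $i<j$ and every $i>j'$,*

$$\lim_{p\to\infty}\big(\tan\angle(v_i,Q_p)\big)^{1/p}=\hat q_i:=\sqrt{\frac{h^2-a^2}{(\lambda_i-c)^2-a^2}}\ <\ \frac h{|\lambda_i-c|}. \tag{7}$$

*Remark 2.* Consider a fixed shift that makes the same $l-1$ vectors dominant, used with a block of $l-1$ columns. By (2), its convergence factor for $v_i$ is at least $h/|\lambda_i-c|$. With one more column and no spectral information, Algorithm 1 is almost surely strictly faster in the limit.

*Remark 3.* For $j=l$, every second shift tends to $c+|a|$. At these steps $|\lambda_n-\alpha_t|>\lambda_l-\alpha_t$ for large $t$. So the dominance condition used in [6] fails at every second step.

## 4 Performance Analysis

Algorithm 1 makes two passes over $A$ per iteration and stores blocks of the same size as dashSVD. Step 4 costs $O(nl^2)$ operations, the same order as the orthonormalization. The comparisons below are exact calculations, with $j=l$. We report no timings.

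### 4.1 Gain over Capped Shifts

Let $0<\Delta<1/2$, $\lambda_1=\dots=\lambda_k=1+\Delta$, $\lambda_l=1$ and $\lambda_n=1-\Delta$. For any shift in $[0,\sigma_l^2/2]$, the condition number of $M-\alpha I$ is at most $(1+2\Delta)/(1-2\Delta)$. Hence every capped sequence, including that of dashSVD, satisfies

$$\tan\angle(v_1,Q_p)\ge\Big(\frac{1-2\Delta}{1+2\Delta}\Big)^p\tan\angle(v_1,Q_0).$$

It needs at least order $1/\Delta$ steps to halve the error. Theorem 2 gives the rate $1/3$ for every $\Delta$, with a prefactor independent of $\Delta$.

When $\sigma_n\ll\sigma_l$, the optimal shift $c$ is close to the cap, and the gain comes from $a$. If $c$ is itself an eigenvalue, (14) below gives $a^2\le h^2/2$. Then $q_i^2\le\hat q_i<q_i$, so the asymptotic speedup over the shift $c$ is greater than one and at most two.

### 4.2 Sharpness of the Results

**The rate in Theorem 2 is attained.** Let $M=\mathrm{diag}(\lambda,2,1,1)$ with $\lambda>2$. Start from the columns $(\sqrt2,0,1,-1)^T$ and $(0,\sqrt2,1,1)^T$, for which $K<\infty$. Their iterates remain orthogonal and $M$-orthogonal. Every shift equals $3/2$, and $\tan\angle(v_1,Q_p)=q_1^p$.

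**The threshold in Theorem 1 is sharp.** Let $M=\mathrm{diag}(2,1,1)$, $k=1$, $l=2$ and $\vartheta=\angle(v_1,Q_t)$. The Ritz values are $1+\cos^2\vartheta$ and $1$. The shift $(1-\omega)\theta_2+\omega\theta_1$ multiplies $\tan\vartheta$ by

$$\frac{\omega\cos^2\vartheta}{1-\omega\cos^2\vartheta}.$$

Convergence is sublinear for $\omega=1/2$, and it fails almost surely for $1/2<\omega<1$.

**The condition $\sigma_k>\sigma_l$ cannot be removed.** Let $n\ge2l$, with the eigenvalue $2$ repeated $l$ times and all other eigenvalues equal to $1$. The Ritz values are $1+\cos^2\vartheta_i$, where $\vartheta_1\le\dots\le\vartheta_l$ are the principal angles to the leading eigenspace. These angles are almost surely nonzero. A step of Algorithm 1 multiplies every $\tan\vartheta_i$ by $\cot^2\vartheta_l$, so all angles return after two steps. Capped shifts converge on this matrix. The halving therefore has a real use when the singular values are flat across the oversampled part of the block.

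## 5 Conclusions

When $\sigma_k>\sigma_l$, a dynamic shift need not keep the wanted subspace dominant. The smallest Ritz value is a safe shift, and it matches the optimal fixed shift at every step up to an explicit prefactor. Other Ritz values select other combinations of leading and trailing singular vectors. Under the stated gap conditions, each choice is almost surely asymptotically faster than the corresponding optimal fixed shift.

A polynomial prefactor for interior Ritz values, the distribution of $a$, and the behavior in floating-point arithmetic remain open.

## Appendix A: The Proof of Theorem 2

We first show by induction that $\lambda_n<\alpha_t<\lambda_l$. If this holds before time $t$, the vectors (3) form a basis of $\mathrm{range}(Q_t)$. No nonzero combination of them is orthogonal to all of $v_1,\dots,v_l$, so $\theta_l^{(t)}>\lambda_n$. Also, $y_l^{(t)}$ has a nonzero component along $v_n$, so $\theta_l^{(t)}\le\rho_t<\lambda_l$. In particular, rank is never lost.

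The bound is clear for $p=0$, so let $p\ge1$. For $r\ge l$ define

$$x_r=\frac{\lambda_l-\lambda_r}{2h}\in[0,1],\qquad g_t=\frac{2h}{\lambda_l-\alpha_t}>1,\qquad R_{r,t}=\frac{\sigma_r}{\sigma_l}\prod_{u<t}|1-g_ux_r|.$$

Thus $R_{r,t}=\sigma_r|\phi_t(\lambda_r)|/(\sigma_l\phi_t(\lambda_l))$, and the shift $c$ corresponds to $g_t=2$. Put

$$\bar R_t=\max_{r\ge l}R_{r,t}\ge1,\qquad T=\max_{t<p}g_t,\qquad b=\frac{1-q_i}2\in(0,\tfrac12),$$

$$\Gamma(t_1,t_2)=\prod_{t_1\le t<t_2}\big(1+b(g_t-2)\big).$$

Since $q_i(\lambda_i-\alpha_t)/(\lambda_l-\alpha_t)=1+b(g_t-2)$, we have

$$e_i^{(p)}\le\frac{K\bar R_p}{\Gamma(0,p)}\,q_i^p. \tag{8}$$

The next two lemmas bound the numerator and the denominator.

**Lemma 3.** *$\bar R_t\le K\sqrt T$ for $0\le t\le p$.*

*Proof.* Let $\mu_{r,t}=E_{rl}^2R_{r,t}^2$ and $N=\sum_{r\ge l}\mu_{r,0}\le\|E\|_F^2$. Let $J=\{r\ge l:x_r>1/T\}$. For $r\notin J$ and $t<p$ we have $0\le1-g_tx_r\le1$, so $\mu_{r,t}$ does not increase.

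The inequality $\alpha_t\le\rho_t$ reads $g_t\sum_rx_r\mu_{r,t}\le\sum_r\mu_{r,t}$. Therefore $H_t=\sum_{r\in J}\mu_{r,t}/x_r$ satisfies

$$\begin{aligned}
H_{t+1}-H_t&=-2g_t\sum_{r\in J}\mu_{r,t}+g_t^2\sum_{r\in J}x_r\mu_{r,t}\\
&\le g_t\Big(\sum_{r\notin J}\mu_{r,t}-\sum_{r\in J}\mu_{r,t}\Big)\le\frac{g_t}T\,(TN-H_t).
\end{aligned}$$

Since $H_0\le TN$ and $g_t\le T$, induction gives $H_t\le TN$. Hence $\mu_{r,t}\le TN$ for every $r\ge l$. Divide by $E_{rl}^2$. ∎

**Lemma 4.** *$\Gamma(t_1,t_2)\ge\frac12(K\bar R_{t_1})^{-2b}$ for $t_1\le t_2$.*

*Proof.* If $g_t\ge2$ throughout $[t_1,t_2)$, then $\Gamma\ge1$. Otherwise let $u$ be the last time in this interval with $g_u<2$, so that $\theta_l^{(u)}<c$.

There is an index $r$ with $x_r>1/2$ and $R_{r,u}\ge1/K$. Suppose there were none. By (3) and $\|E\|_F\le K$, every vector in $\mathrm{range}(Q_u)$ would have at least as much squared norm along $v_1,\dots,v_l$ as along the eigenvectors with eigenvalue below $c$. The matrix $M-cI$ is at least $h$ on the former, at least $-h$ on the latter, and nonnegative on the rest. This would give $\theta_l^{(u)}\ge c$, a contradiction.

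For this $r$, the exponent $b/x_r$ lies in $(0,2b)\subset(0,1)$. For every $g\ge1$, Bernoulli's inequality gives

$$|1-gx_r|^{b/x_r}\le1+\frac b{x_r}\big(|1-gx_r|-1\big)\le1+b(g-2).$$

Indeed, the middle expression is $1+b(g-2/x_r)$ if $gx_r\ge1$, and $1-bg$ otherwise. Multiplying over $t_1\le t<u$ yields

$$\Gamma(t_1,u)\ge(R_{r,u}/R_{r,t_1})^{b/x_r}\ge(K\bar R_{t_1})^{-2b}.$$

The factor at time $u$ is at least $1-b\ge1/2$, and the later factors are at least $1$. ∎

*Proof of Theorem 2.* Choose $t_*<p$ with $g_{t_*}=T$. The factor of $\Gamma$ at $t_*$ is at least $bT$. Apply Lemma 4 before and after $t_*$, using $\bar R_0=1$ and Lemma 3:

$$\Gamma(0,p)\ge\tfrac12K^{-2b}\cdot bT\cdot\tfrac12\big(K^2\sqrt T\big)^{-2b}\ge\frac{b\sqrt T}{4K^3}.$$

Substitute this and $\bar R_p\le K\sqrt T$ into (8). The factors $\sqrt T$ cancel, leaving $e_i^{(p)}\le4K^5q_i^p/b$. ∎

## Appendix B: The Proof of Theorem 3

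Let $W=\{1,\dots,j-1\}\cup\{j'+1,\dots,n\}$ be the $l-1$ wanted indices, and let $S=W\cup\{j\}$. A matrix $Z\in\mathbb R^{(n-l)\times l}$ represents the subspace with basis

$$v_i+\sum_{r\notin S}Z_{ri}v_r,\qquad i\in S.$$

Write $Y(Z)$ for this basis and $\theta_j(Z)$ for its $j$-th Ritz value. Whenever $\theta_j(Z)$ is not an eigenvalue of $M$, one iteration is the map

$$\mathcal T(Z)_{ri}=Z_{ri}\,\frac{\lambda_r-\theta_j(Z)}{\lambda_i-\theta_j(Z)}. \tag{9}$$

The matrix $Z^{(0)}$ representing $Q_0$ has a density.

**Lemma 5.** *Preimages of null sets under $\mathcal T$ are null. Almost surely no shift is an eigenvalue of $M$.*

*Proof.* If $\mathcal T(Z)=Z'$ with shift $\alpha$, then $Z$ represents the range of $(M-\alpha I)^{-1}Y(Z')$. Since $\alpha$ is a Ritz value of this space,

$$\det\big(Y(Z')^T(M-\alpha I)^{-1}Y(Z')\big)=0.$$

This rational function of $\alpha$ is nonzero for large $\alpha$, so $\mathcal T$ is finite-to-one.

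The map $\mathcal T$ is semialgebraic. Such a map is smooth outside a null set, and a semialgebraic set of positive measure has an interior point. If the Jacobian determinant vanished on a set of positive measure, the derivative would therefore have constant deficient rank on some open set. The constant rank theorem would then give an infinite fiber. So $\mathcal T$ is a local diffeomorphism almost everywhere, which proves the first claim.

By the gap assumptions, each eigenvalue $\lambda\in[\lambda_{j'},\lambda_j]$ has multiplicity at most $n-l$. Thus $M-\lambda I$ has rank at least $l$, and $\det(Y(Z)^T(M-\lambda I)Y(Z))$ is a nonzero polynomial. By (1), the set where $\theta_j(Z)$ is an eigenvalue is null. So are its iterated preimages. ∎

For the next two lemmas, fix $\Omega$ such that no shift is an eigenvalue and all $l\times l$ minors of $G$ are nonzero. Constants may depend on $A$ and $\Omega$, but not on $t$.

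**Lemma 6.** *For $i\in W$, $\sin\angle(v_i,Q_t)\to0$ geometrically.*

*Proof.* We treat $i<j$. The argument does not use positivity of $M$ or the order of the weights $\sigma_r$, so it applies to $i>j'$ after replacing $M$ by $-M$.

Fix $z\in(\lambda_j,\lambda_{j-1})$. Put $\kappa=z-\lambda_j$ and $B=(\lambda_1-\lambda_n)/\kappa>1$. Let

$$w_{r,t}=\sigma_r|\phi_t(\lambda_r)|/\phi_t(z),$$

and let $\tau_t$ be the $l$-th largest of $w_{1,t},\dots,w_{n,t}$. Since $\lambda_n\le\alpha_t\le\lambda_j$, we have:

- (a) $w_{i,t}\to\infty$ geometrically for $i<j$;
- (b) $\tau_{t+1}\le B\tau_t$;
- (c) $w_{r,t+1}\le w_{r,t}$ whenever $r\ge j$ and $\alpha_t\le\lambda_r+\kappa$.

Let $P_t=Q_tQ_t^T$. Let $C_0$ be the maximum of $\|GG_I^{-1}\|$ over all submatrices $G_I$ formed by $l$ rows. Then

$$\|P_tv_r\|\le C_0\frac{w_{r,t}}{\tau_t},\qquad\|(I-P_t)v_r\|\le C_0\frac{\tau_t}{w_{r,t}}. \tag{10}$$

To see this, write $\mathrm{range}(Q_t)$ as a graph over the $l$ coordinates with the largest weights. This gives the first bound for $r$ outside those coordinates and the second for $r$ among them. In the other cases the right side is at least $1$. By (a) and (10), it suffices to prove that $\tau_t$ is bounded.

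*Step 1: an index removed at each step.* Let $x$ be a unit vector with $x^TMx\ge\alpha_t$. Its squared norm $\mu$ on the eigenvalues at least $\alpha_t-\kappa/3$ satisfies $\mu B\ge(1-\mu)/3$. So some index $r$ has

$$\lambda_r\ge\alpha_t-\kappa/3,\qquad(v_r^Tx)^2\ge\frac1{n(3B+1)}. \tag{11}$$

Take $x$ to be a unit Ritz vector for $\alpha_t$, and call the resulting index $r(t)$. This vector lies in $\mathrm{range}(Q_t)$ and is orthogonal to $(M-\alpha_tI)Q_t$, hence to $Q_{t+1}$. With $C_1=C_0\sqrt{n(3B+1)}$, (10) gives

$$\tau_t\le C_1w_{r(t),t},\qquad w_{r(t),t+1}\le C_1\tau_{t+1}. \tag{12}$$

*Step 2: intervals with $r(t)\ge j$.* Suppose that on $[t_1,t_2)$ we have $r(t)\ge j$, and that $r(t)$ takes at most $N$ distinct values. We claim that

$$\tau_{t_2}\le(B^2C_1^2)^{2^N-1}\tau_{t_1}.$$

For $N=0$ the interval is empty. For the induction step, let $r$ be the smallest value taken, and let $u\le u'$ be its first and last times. All shifts in the interval are at most $\lambda_r+\kappa$, so (c) applies to $r$. If $u<u'$, then (b) and (12) give

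$$\tau_{u'+1}\le BC_1w_{r,u'}\le BC_1w_{r,u+1}\le BC_1^2\tau_{u+1}\le B^2C_1^2\tau_u.$$

If $u=u'$, the same final bound follows from (b). The intervals $[t_1,u)$ and $[u'+1,t_2)$ each involve at most $N-1$ values, which proves the claim. Taking $N=n$ gives $\tau_{t_2}\le C_2\tau_{t_1}$, with $C_2$ independent of the interval.

*Step 3: $\tau_t$ is bounded along a subsequence.* Let $\alpha^*=\limsup\alpha_t$. Choose $t_0$ with $\alpha_t\le\alpha^*+\kappa/3$ for all $t\ge t_0$. Infinitely many $t\ge t_0$ have $\alpha_t\ge\alpha^*-\kappa/3$.

At such a time, the span of the first $j$ Ritz vectors contains a unit vector $x$ orthogonal to $v_1,\dots,v_{j-1}$. It satisfies $x^TMx\ge\alpha_t$. By (10) and (11), some $r\ge j$ has $\tau_t\le C_1w_{r,t}$ and $\lambda_r\ge\alpha^*-2\kappa/3$. By (c), $w_{r,t}\le w_{r,t_0}$. Hence $\tau_t\le C_3:=C_1\max_rw_{r,t_0}$ infinitely often.

*Step 4: conclusion.* Using (a), choose $t_1$ such that $\tau_{t_1}\le C_3$ and $w_{i,t}>BC_1C_2C_3$ for all $t\ge t_1$ and $i<j$. Suppose $t\ge t_1$ were the first time with $r(t)<j$. Step 2 would give $\tau_t\le C_2C_3$. Then (b) and (12) would give $w_{r(t),t+1}\le BC_1C_2C_3$, a contradiction. So Step 2 applies from $t_1$ onward, and $\tau_t\le C_2C_3$. ∎

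Let $y_t$ be a unit vector in $\mathrm{range}(Q_t)$ orthogonal to all $v_i$ with $i\in W$. Choose signs so that $y_{t+1}$ is a positive multiple of $(M-\alpha_tI)y_t$. By our choice of $\Omega$, its components along $v_j,\dots,v_{j'}$ are all nonzero.

The next proof is a perturbed form of Akaike's monotonicity argument [2], combined with the finiteness argument of [5].

**Lemma 7.** *There is an $a$ with $|a|<h$ such that $\alpha_{2t}\to c+a$ and $\alpha_{2t+1}\to c-a$. The equality in (7) holds.*

*Proof.* Put

$$\rho_t=y_t^TMy_t,\qquad d_t=(M-\rho_tI)y_t,\qquad\beta_t=\|d_t\|>0,\qquad\nu_t=\rho_t-\alpha_t.$$

Complete $y_t$ to an orthonormal basis $[X_t,y_t]$ of $\mathrm{range}(Q_t)$. Each $P_tv_i$ with $i\in W$ lies in $\mathrm{range}(X_t)$. By Lemma 6, the sine $\chi_t$ of the largest angle between $X_t$ and the wanted eigenspace decays geometrically. Since $d_t$ is orthogonal to that eigenspace, $\|X_t^Td_t\|\le\chi_t\beta_t$.

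The eigenvalues of $X_t^TMX_t$ tend to the wanted eigenvalues, which are separated from $\alpha_t$ by (1). For large $t$, the Schur complement equation for the Ritz value $\alpha_t$ gives

$$\nu_t=d_t^TX_t(X_t^TMX_t-\alpha_tI)^{-1}X_t^Td_t=O(\chi_t^2\beta_t^2).$$

With $\hat\beta_t=(\beta_t^2+\nu_t^2)^{1/2}$, we have $\hat\beta_ty_{t+1}=d_t+\nu_ty_t$. Therefore

$$\beta_{t+1}\ge y_t^Td_{t+1}=\hat\beta_t+(\alpha_t-\rho_{t+1})\frac{\nu_t}{\hat\beta_t}\ge\big(1-O(\chi_t^2)\big)\beta_t. \tag{13}$$

The sequence $\beta_t$ is bounded and $\sum\chi_t^2<\infty$. Hence $\beta_t\to\beta>0$. By (13), $d_{t+1}-\beta y_t\to0$. It follows that $y_{t+2}-y_t\to0$ and $\alpha_{t+2}-\alpha_t\to0$.

Any limit point $(y,\alpha,\alpha')$ of $(y_t,\alpha_t,\alpha_{t+1})$ thus satisfies

$$(M-\alpha'I)(M-\alpha I)y=\beta^2y.$$

Since $\beta>0$, the vector $y$ is not an eigenvector. So both roots of $(\lambda-\alpha)(\lambda-\alpha')=\beta^2$ are among $\lambda_j,\dots,\lambda_{j'}$. This leaves finitely many possible pairs $(\alpha,\alpha')$. As $\alpha_{t+2}-\alpha_t\to0$, the even and the odd shifts each converge. Call their limits $\alpha$ and $\alpha'$.

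Over two steps, the component of $y_t$ along $v_r$ is multiplied by a factor tending to $(\lambda_r-\alpha)(\lambda_r-\alpha')/\beta^2$. These components are nonzero and bounded, so

$$|(\lambda_r-\alpha)(\lambda_r-\alpha')|\le\beta^2\qquad(j\le r\le j'). \tag{14}$$

The two roots must therefore be $\lambda_j$ and $\lambda_{j'}$. This gives $\alpha=c+a$, $\alpha'=c-a$ and $\beta^2=h^2-a^2$.

All entries of $Z^{(t)}$ are nonzero, so (9) gives

$$|Z_{ri}^{(t)}|^{1/t}\to\left|\frac{(\lambda_r-c)^2-a^2}{(\lambda_i-c)^2-a^2}\right|^{1/2}.$$

For $i\in W$, (14) shows that this limit is at most $\hat q_i$, with equality for $r=j'$. The upper bound for the limit in (7) follows from $\tan\angle(v_i,Q_t)\le\|Z^{(t)}(:,i)\|$.

For the lower bound, the vector $o_t=v_{j'}-\sum_{i'\in S}Z_{j'i'}^{(t)}v_{i'}$ is orthogonal to $Q_t$, and $\|o_t\|^{1/t}\to1$. The bound now follows from $\sin\angle(v_i,Q_t)\ge|Z_{j'i}^{(t)}|/\|o_t\|$. ∎

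*Proof of Theorem 3.* It remains to show that $a\ne0$ almost surely. The strict inequality in (7) then follows from $h<|\lambda_i-c|$.

Split $Z=(\xi,\zeta)$, where $\xi$ contains the entries $Z_{rj}$ with $\lambda_r\in\{\lambda_j,\lambda_{j'}\}$. Define

$$\mathcal N=\{(\xi,0):\theta_j(\xi,0)=c\}.$$

Consider an orbit with $a=0$. The multipliers of $\zeta$ in (9) have limits of modulus less than $1$, so $\zeta\to0$. The entries of $\xi$ with $\lambda_r=\lambda_j$ are constant. The other entries of $\xi$ are bounded because $\rho_t\to c$. So the orbit has a limit point in $\mathcal N$.

Fix $Z_*\in\mathcal N$. The Ritz value $\theta_j$ is simple at both $Z_*$ and $\mathcal T(Z_*)\in\mathcal N$. Hence $\theta_j$ and $\mathcal T^2$ extend holomorphically near $Z_*$. When $\zeta=0$, the vector $y_t$ stays in an invariant plane and is orthogonal to $y_{t+1}$. Therefore $\mathcal T^2(\xi,0)=(\xi,0)$.

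On a small complex neighborhood of $Z_*$, the map $\mathcal T^2$ consequently moves $\xi$ by $O(\|\zeta\|)$. By (9), it also contracts $\zeta$ by a fixed factor less than $1$. Its iterates thus converge uniformly on a smaller ball, and

$$Z\mapsto\lim_{t\to\infty}\theta_j(\mathcal T^{2t}Z)-c$$

is holomorphic there. For $\zeta=0$ this function is the Rayleigh quotient of the basis vector with index $j$, minus $c$. It changes when the entries with $\lambda_r=\lambda_{j'}$ are rescaled. So it is not identically zero, and its real zeros form a null set.

Countably many such balls cover $\mathcal N$. Every orbit with $a=0$ enters one of the corresponding null sets. By Lemma 5, this has probability zero. ∎
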